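# The Price of Successive Decoding for Max-Min Fairness in $K$-User Memoryless Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $K$-user discrete memoryless interference channel is considered in which each transmitter splits its data among $L$ independently generated random codewords, combined symbol by symbol, and each receiver decodes one codeword at a time. The input distributions, superposition, time sharing, and decoding orders are all optimized, and the resulting max-min rate is compared with that of joint decoding. It is proven that, as $K\to\infty$, the worst-case ratio of the two rates is $(1+o(1))\gamma$, uniformly in $L$, where $\gamma\in(0,1)$ solves
$$\frac1\gamma-1+\ln\gamma=\frac{\ln\ln K}{L}.$$
Thus one codeword per user can lose a factor of $(1+o(1))\ln\ln K$ and no more, and the worst-case loss vanishes if and only if $L/\ln\ln K\to\infty$. The ratio is achieved by a random interleaver that does not depend on the channel, followed by greedy decoding. The converse uses binary-input channels on which joint decoding achieves capacity.

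## I. INTRODUCTION

In a dense wireless network, a receiver often gains by decoding part of its interference. Decoding many codewords jointly is expensive, so practical receivers decode one codeword, cancel it, and move to the next. It is therefore important to know how much rate this restriction costs, and how the cost grows with the size of the network.

The benchmark is well understood. Joint decoding underlies the Han–Kobayashi region [2]. In [3], [4], the rates of Gaussian point-to-point codes under joint decoding are characterized. In [5], it is shown for general interference networks that, with random codes, jointly decoding a suitable subset of the users is as good as maximum likelihood decoding.

With a single receiver, successive decoding loses nothing, and two codewords per user suffice for any number of users [6]–[8]. With several receivers, each codeword must be decodable in several different orders, and these constructions break down [9], [10]. In [10], it is asked whether the loss can be avoided, and it is suggested that many layers may be required. In [11], the loss is removed for two users by staggering a growing number of codewords in time. Polar codes [12] and spatially coupled systems [13], [14] approach joint decoding by other means, with specially designed codes and decoders. These works do not determine how many codewords successive decoding needs in a large network.

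Fairness under successive decoding is studied by Maddah-Ali, Mahdavi-Doost, and Khandani [1]. For one codeword per user and fixed input distributions, they prove that a greedy choice of the decoding orders maximizes the minimum rate. This identifies the best successive decoder, but not its distance from the best decoder.

In this paper, that distance is determined in the worst case over channels, for large $K$ and every number $L$ of codewords per user, when time sharing is allowed. In particular, the number of codewords per user needed to guarantee a fixed fraction $\gamma\in(0,1)$ of the max-min rate of joint decoding is
$$(1+o(1))\,\frac{\ln\ln K}{1/\gamma-1+\ln\gamma}. \tag{1}$$
No bounded number suffices, in contrast with the multi-access channel, but the growth is only doubly logarithmic. The achievability bound is explicit for every $K$ and covers the whole rate region. The converse is asymptotic, and it covers all single-letter rate-splitting schemes, as specified in Definition 2.

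Several ingredients are borrowed. The greedy rule is that of [1]. Splitting users in time appears in [8], and staggered transmission started from known symbols appears in [11], [13], [14]. Sweeping over many densities of active users, and defeating a schedule with receivers of many scales, are ideas from radio broadcasting [15], [16]. The main new steps are the use of random starting times, which reduces $\ln K$ to $\ln\ln K$, and a potential function that gives the matching converse.

## II. PROBLEM FORMULATION

The channel is $\Pr(y_1,\ldots,y_K|x_1,\ldots,x_K)$, with finite alphabets and $K\ge2$. The set of users is $E=\{1,\ldots,K\}$, and receiver $j$ wants the data of user $j$. Rates are in bits. We write $R(S)=\sum_{k\in S}R_k$, and use $S+k$ and $S-k$ for adding and removing an element.

**Definition 1** *For a distribution $\Pr(q_0)\prod_k\Pr(x_k|q_0)$, a nonnegative vector $R$ is jointly decodable if every receiver $j$ has a set $D^{(j)}\subseteq E$, containing $j$, such that*
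$$R(S)\le f^{(j)}(S):=I(X_S;Y_j\mid X_{D^{(j)}\setminus S},Q_0)\qquad\text{for all }S\subseteq D^{(j)}. \tag{2}$$

By [5], these vectors form the rate region of the corresponding random code ensemble under optimal decoding.

**Definition 2** *Let $V=E\times\{0,\ldots,L-1\}$, and call $e=(k,m)\in V$ a layer of user $k$. An $L$-layer scheme consists of:*

- *a time-sharing variable $Q$, known to all terminals, and variables $U_e$, $e\in V$, that are independent given $Q$;*
- *for each $k$, a function giving $X_k$ from $Q$ and the variables $U_{k,0},\ldots,U_{k,L-1}$;*
- *rates $r_e\ge0$;*
- *for each receiver $j$, a list $\pi^{(j)}$ of distinct layers that includes those of user $j$ and is valid, meaning that every $e$ in the list satisfies*
$$r_e\le I\big(U_e;Y_j\mid Q,\{U_{e'}:e'\text{ precedes }e\text{ in }\pi^{(j)}\}\big). \tag{3}$$

*The rate of user $k$ is $\sum_m r_{k,m}$.*

Each layer is one codeword, and (3) is the usual condition for decoding it with a single-user decoder. The alphabets of $Q$ and $U_e$ may be arbitrarily large finite sets. The setting of [1] has $L=1$ and constant $Q$. Sliding-window schemes are included by putting the block index in $Q$. Time sharing among different decoding orders is included as well, provided that all the codewords are counted.

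**Definition 3** *For a given channel, $R_{\rm JD}$ is the supremum of $\min_kR_k$ over all input distributions and jointly decodable vectors, and $R_{\rm SD}(L)$ is the supremum of the minimum user rate over all $L$-layer schemes. We set*
$$\gamma(K,L)=\inf\frac{R_{\rm SD}(L)}{R_{\rm JD}},$$
*where the infimum is over all $K$-user channels with $R_{\rm JD}>0$.*

Our objective is to find $\gamma(K,L)$.

## III. PRELIMINARIES

For $\sigma\ge0$, let $c(\sigma)$ be the unique $c\ge1$ with
$$c-1-\ln c=\sigma. \tag{4}$$
This function is continuous and increasing, with $c(0)=1$ and $c(\sigma)\sim\sigma$ as $\sigma\to\infty$. For $\sigma>0$, differentiation shows that
$$c(\sigma)=\min_{\delta>0}\frac{\sigma+\delta}{1-e^{-\delta}}, \tag{5}$$
with the minimum at $\delta=\ln c(\sigma)$. It follows that
$$c(\sigma)\le c(t\sigma)\le t\,c(\sigma)\qquad\text{for }t\ge1. \tag{6}$$

**Definition 4** *For a set function $g$ and $e\in B$, let $\partial_eg(B)=g(B)-g(B-e)$. We call $g$ a rank function if $g(\emptyset)=0$ and $\partial_eg(B)$ is nonnegative and nonincreasing in $B$. The last property is submodularity.*

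For an $L$-layer scheme, define
$$g^{(j)}(B)=I(U_B;Y_j\mid U_{V\setminus B},Q),\qquad B\subseteq V.$$
By conditional independence, $\partial_eg^{(j)}(B)=I(U_e;Y_j,U_{V\setminus B}\mid Q)$, so $g^{(j)}$ is a rank function. The same argument applies to $f^{(j)}$. Condition (3) reads $r_e\le\partial_eg^{(j)}(B)$, where $B$ is the set of layers not yet decoded.

A set $B$ is a *stopping set* for receiver $j$ if $\partial_eg^{(j)}(B)<r_e$ for all $e\in B$.

**Lemma 1** *A valid list of receiver $j$ contains no layer of a stopping set for $j$.*

*Proof:* Suppose that $e$ is the first layer of the stopping set $B$ to occur in the list. When $e$ is decoded, the undecoded layers include $B$. Submodularity gives $r_e\le\partial_eg^{(j)}(B)$, a contradiction. ∎

Let $f$ be a rank function on a set $D$. Its multilinear extension [17] is $F(p)=\mathbb E f(S)$, $p\in[0,1]^D$, where $S$ contains each $l$ independently with probability $p_l$. The partial derivative
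$$F_k(p)=\mathbb E[f(S+k)-f(S-k)]$$
is nonnegative and does not depend on $p_k$. It is affine and nonincreasing in each other coordinate.

The next lemma uses a convex duality idea familiar from perturbed choice models [18].

**Lemma 2** *Let $R\ge0$ satisfy $R(S)\le f(S)$ for all $S\subseteq D$, and let $0<\varepsilon<1$. Let $v$ be a nondecreasing Lipschitz function that equals $0$ on $(-\infty,0]$ and $1$ on $[W,\infty)$. There are delays $d_k\ge0$ such that, with $v(z+d)=(v(z+d_l))_{l\in D}$,*
$$\bar\Lambda_k:=\int v'(z+d_k)\,F_k\big(v(z+d)\big)\,dz\ \ge\ (1-\varepsilon)R_k\qquad\text{for all }k\in D. \tag{7}$$

*Proof:* Over vectors $d\ge0$ with $d_k=0$ whenever $R_k=0$, consider
$$\Psi(d)=\int_{-\infty}^{W}F\big(v(z+d)\big)\,dz-(1-\varepsilon)\sum_kd_kR_k .$$
At $z=W-y$, every coordinate with $d_l\ge y$ equals one. Hence the integral is at least
$$\int_0^\infty f(\{l:d_l\ge y\})\,dy\ \ge\ \sum_kd_kR_k .$$
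Thus $\Psi(d)\ge\varepsilon\sum_kd_kR_k$, and the continuous function $\Psi$ attains its minimum. If $R_k>0$, the right derivative in $d_k$ at a minimizer is nonnegative, which is (7). If $R_k=0$, then (7) is trivial. ∎

**Lemma 3** *Let $H:[0,1]^n\to[0,\infty)$ be affine and nonincreasing in each coordinate, and let $v\in[0,1]^n$. Let $\lambda,b>0$ satisfy $(\lambda+1)b\le\varepsilon<1$. Suppose that $p_1,\ldots,p_n$ are independent random variables with*
$$0\le p_l\le\max\{v_l,b\},\qquad\mathbb Ep_l\le(1-\varepsilon)v_l .$$
*Then $\mathbb E\,H(p)^{-\lambda}\le H(v)^{-\lambda}$, with the convention $0^{-\lambda}=\infty$.*

*Proof:* By independence, we can replace $p_l$ by $v_l$ one coordinate at a time, so it suffices to take $n=1$. Unless $H$ is identically zero, we may scale it to $H(p)=1-\alpha p$ with $0\le\alpha\le1$.

If $v\ge b$, then $p\le v$ and the claim is immediate. Otherwise $p\le b$. Since $(1-b)^{\lambda+1}\ge1-\varepsilon$, the mean value theorem gives $(1-\alpha p)^{-\lambda}\le1+\lambda\alpha p/(1-\varepsilon)$. Therefore
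$$\mathbb E(1-\alpha p)^{-\lambda}\le1+\lambda\alpha v\le(1-\alpha v)^{-\lambda}.\qquad∎$$

## IV. ALGORITHM

In the proposed scheme, each user interleaves its codewords. A codeword begins sparsely and occupies an exponentially growing share of the channel uses. Each receiver then follows the codewords of each user with a delay of its own choice.

Fix an input distribution, a jointly decodable vector $R$, an integer $L\ge1$, and $0<\varepsilon\le1/2$. Set
$$b=\frac{\varepsilon^2}{4\ln K},\qquad W=\ln\Big(1+\frac1{\varepsilon b}\Big),\qquad\delta=\ln c(W/L),$$
$$\kappa=(1-\varepsilon)(1-e^{-\delta}),\qquad T=W+\delta L .$$
Let $v(z)=\varepsilon b(e^z-1)$ on $[0,W]$, extended by $0$ to the left and by $1$ to the right. We take $v'(z)=\varepsilon be^z$ on $[0,W)$ and $v'(z)=0$ elsewhere. Define
$$P(z)=\kappa\sum_{n\ge0}v'(z-n\delta).$$
Note that $P(z)=0$ for $z<0$. For $z,\xi\ge0$, summing a geometric series gives
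$$P(z-\xi)\le(1-\varepsilon)\,\varepsilon b\,e^{\min\{z,W\}}\le(1-\varepsilon)v(z)+\varepsilon b .$$
Consequently, for all $z$,
$$P(z-\xi)\le\max\{v(z),b\}\le1\qquad\text{for every }\xi\ge0, \tag{8}$$
$$\frac1\delta\int_0^\delta P(z-\xi)\,d\xi=\frac\kappa\delta\,v(z)\le(1-\varepsilon)v(z). \tag{9}$$

**Algorithm I**

1) Each user $k$ draws a phase $\phi_k$, independently and uniformly from $[0,\delta)$. The phases then remain fixed. Layer $(k,m)$ has starting point $s_{k,m}=\phi_k+m\delta$ and rate $r_{k,m}=(1-\varepsilon)^2\kappa R_k/T$.

2) For each channel use, a common position $a$ is drawn uniformly from $[0,T]$. Given $a$, the users draw labels independently. User $k$ takes $M_k=m$ with probability $\kappa v'(a-s_{k,m})$, and $M_k=*$ with the remaining probability. This is possible by (8).

3) Independently of the labels, $Q_0$ is drawn from $\Pr(q_0)$. Given $Q_0$, the code symbols $U_{k,m}$ and pilot symbols $U_{k,*}$ are drawn independently from $\Pr(x_k|q_0)$. User $k$ sends $X_k=U_{k,M_k}$. The variable $Q$ consists of $Q_0$, the labels, and the pilots.

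4) Receiver $j$ starts with $B=V$. It decodes a layer $e\in B$ that maximizes $\partial_eg^{(j)}(B)/r_e$ (taken as $\infty$ if $r_e=0$) and removes it from $B$. It repeats this until no layer of user $j$ remains.

The distribution of the phases and labels depends only on $K$, $L$, and $\varepsilon$. When all rates are equal, Step 4 is the rule of [1] applied to layers.

**Theorem 1** *For every channel and jointly decodable $R$, with probability at least $1-1/K$ over the phases, Algorithm I is an $L$-layer scheme. It gives user $k$ the rate*
$$\frac{(1-\varepsilon)^3}{c(W/L)}\,R_k,\qquad\text{where }W=\ln\big(1+4\varepsilon^{-3}\ln K\big). \tag{10}$$

*Proof:* The rate of user $k$ is $(1-\varepsilon)^3R_k\,L(1-e^{-\delta})/(W+\delta L)$, which equals (10) by (5).

If the largest ratio in Step 4 ever falls below one, then $B$ is a stopping set containing a layer of user $j$. By Lemma 1, no valid list exists in that event. It is therefore enough to exhibit one valid list for each receiver.

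Fix $j$, and write $D=D^{(j)}$ and $f=f^{(j)}$. Take the delays of Lemma 2, which do not depend on the phases. List the layers $(l,m)$, $l\in D$, in increasing order of $s_{l,m}+d_l$, breaking ties arbitrarily.

*The information available to a layer.* Consider the moment when $(k,m)$ is decoded. For $l\in D-k$, let
$$\xi_l=(\phi_l+d_l-\phi_k-d_k)\bmod\delta .$$
These variables are independent and uniform on $[0,\delta)$, and they do not depend on $m$. Every undecoded layer of user $l$ starts at $s_{k,m}+d_k-d_l+\xi_l+n\delta$ for some integer $n\ge0$. Hence, at position $a=s_{k,m}+d_k+z$, the probability that $M_l$ points to an undecoded layer is at most
$$p_l(z)=P(z+d_l-\xi_l).$$

Fix labels with $M_k=m$, and let $S\subseteq D-k$ be the set of users whose labels point to undecoded layers. The receiver knows the inputs of the users in $D\setminus(S+k)$. Its other conditioning variables are independent of $X_k$ given these inputs and $Q_0$, so they can only increase the mutual information. These labels therefore contribute at least
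$$I(X_k;Y_j\mid X_{D\setminus(S+k)},Q_0)=f(S+k)-f(S).$$
The labels are independent given $a$, the function $F_k$ is nonincreasing, and $[s_{k,m},s_{k,m}+W]\subseteq[0,T]$. Averaging over labels and positions, the right-hand side of (3) is at least $\kappa\Lambda_k/T$, where
$$\Lambda_k=\int v'(z+d_k)\,F_k\big(p(z)\big)\,dz. \tag{11}$$
This bound is the same for all $m$.

*The effect of the phases.* Assume $R_k>0$, since otherwise there is nothing to check. Let $\lambda=3\varepsilon^{-1}\ln K$, so that $(\lambda+1)b\le\varepsilon$. Let $\nu$ be the probability measure with density $v'(z+d_k)F_k(v(z+d))/\bar\Lambda_k$. Then
$$\frac{\Lambda_k}{\bar\Lambda_k}\ge\int\frac{F_k(p(z))}{F_k(v(z+d))}\,d\nu(z).$$
By (8) and (9), Lemma 3 applies to $F_k$ for each $z$. Together with Jensen's inequality, it gives
$$\mathbb E\Big(\frac{\Lambda_k}{\bar\Lambda_k}\Big)^{-\lambda}\le\int\mathbb E\Big(\frac{F_k(p(z))}{F_k(v(z+d))}\Big)^{-\lambda}d\nu(z)\le1 .$$
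Markov's inequality now yields
$$\Pr\{\Lambda_k<(1-\varepsilon)\bar\Lambda_k\}\le(1-\varepsilon)^\lambda\le K^{-3}.$$
There are at most $K^2$ pairs $(j,k)$. By (7), with probability at least $1-1/K$, all of them satisfy $\Lambda_k\ge(1-\varepsilon)^2R_k$. In that event $\kappa\Lambda_k/T\ge r_{k,m}$, and all the lists are valid. ∎

From (4), $1-1/c(\sigma)\le\ln c(\sigma)\le\sqrt{2\sigma}$. The relative loss in (10) is thus at most $3\varepsilon+\sqrt{2W/L}$, whatever the alphabets and the channel. In particular, for fixed $K$, the whole joint decoding region is approached as $L\to\infty$.

## V. OPTIMALITY

In this section, we show that no $L$-layer scheme has an asymptotically better guarantee. For large $K$, set
$$N=\Big\lfloor\frac{\ln K}{(\ln\ln K)^4}\Big\rfloor,\quad C=\lceil\ln N\rceil,\quad h=\lceil\ln^2N\rceil,\quad A=N+2,\quad\rho=\frac1{Ah}. \tag{12}$$
Note that $\ln N\sim\ln\ln K$.

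A *group* $\Gamma$ is a set of $N$ users. For weights $w\in[C,N]^\Gamma$, let $S_w$ be a random subset of $\Gamma$ that contains each $i$ independently with probability $w_i/N$.

Arrange disjoint groups in a rooted tree with $h$ levels. Each group above the last level has one child for each integer vector $w\in\{C,\ldots,N\}^\Gamma$. This takes at most $N^{Nh+1}$ users, which is less than $K$ for large $K$. The remaining users are regarded as having no ancestors.

The inputs are binary, and receiver $j$ observes
$$Y_j=\Big(S_j,\ \bigoplus_{k\in S_j}X_k\Big), \tag{13}$$
where the random set $S_j$ is drawn afresh in each channel use, independently of the inputs. Suppose that the group of $j$ has proper ancestors $\Gamma_1,\ldots,\Gamma_{n-1}$, and that the path to it leaves $\Gamma_u$ by the edge $w^{(u)}$. Then:

- with probability $\rho$, $S_j=\{j\}\cup\Gamma_1\cup\cdots\cup\Gamma_{n-1}$;
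- for each $u<n$, with probability $A\rho$, $S_j$ is drawn as $S_{w^{(u)}}\subseteq\Gamma_u$;
- otherwise, $S_j=\emptyset$.

**Theorem 2** *For every $\zeta>0$ and all sufficiently large $K$, the channel (13) has capacity region $[0,\rho]^K$, has $R_{\rm JD}=\rho$, and satisfies*
$$R_{\rm SD}(L)\le\frac{(1+\zeta)\,\rho}{c(\ln\ln K/L)}\qquad\text{for all }L\ge1 .$$

The proof rests on the following lemma, which finds a stopping set within one group. For a set $B$ of layers and a set $S$ of users, let $B[S]$ be the set of layers in $B$ that belong to users in $S$. For a rank function $G$ on layers, let $G_w(B)=\mathbb E\,G(B[S_w])$.

**Lemma 4** *Fix $t>1$. Consider a sequence of pairs $(N,L)$ with $N\to\infty$ and $\ln N/L\to\sigma\in(0,\infty]$, and define $C,h,A$ from $N$ as in (12). The following holds for all sufficiently large $N$ in the sequence. Let $G\le1$ be a rank function on the layers of a group $\Gamma$, and let the numbers $r_e\ge0$ satisfy*
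$$\sum_mr_{i,m}\ge\frac{t^3}{c(\ln N/L)}\qquad\text{for all }i\in\Gamma. \tag{14}$$
*Then there are an integer vector $w\in\{C,\ldots,N\}^\Gamma$ and a nonempty set $B$ of layers such that*
$$r_e>\frac1h\quad\text{and}\quad A\,\partial_eG_w(B)+\partial_eG(B)<r_e\qquad\text{for all }e\in B. \tag{15}$$

*Proof:* Write $B_i=B[\{i\}]$. Conditioning on whether $i\in S_w$ gives
$$G_w(B)=G_w(B\setminus B_i)+\frac{w_i}N\,\Delta_i(B_i), \tag{16}$$
where
$$\Delta_i(B_i)=\mathbb E\big[G(B_i\cup B[S_w-i])-G(B[S_w-i])\big]\in[0,1].$$
The first term of (16) and the function $\Delta_i(\cdot)$ depend only on the sets and weights of the other users. For $e\in B_i$, let $\mu_e=\partial_e\Delta_i(B_i)$. Then $0\le\mu_e\le\Delta_i(B_i)$ and $\partial_eG_w(B)=w_i\mu_e/N$.

It suffices to find real weights $w\in[C,N]^\Gamma$ and a nonempty $B$ with
$$r_e>1/h\quad\text{and}\quad w_i\mu_e\le r_e/t\qquad\text{for all }i\text{ and all }e\in B_i. \tag{17}$$
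Indeed, by submodularity, $\partial_eG(B)\le\mu_e$, and rounding all the weights up does not increase $\mu_e$. After rounding, the sum in (15) is therefore at most
$$\Big(\frac{A(w_i+1)}N+1\Big)\mu_e=\big(1+O(1/C)\big)\,w_i\mu_e<r_e .$$

To obtain (17), we choose a set $V_0$ of layers with rates above $1/h$ and a function $\psi$ that is continuous in the weight. We then minimize
$$\Phi(B,w)=G_w(B)-\frac1N\sum_{i\in\Gamma}\psi(B_i,w_i)$$
over $B\subseteq V_0$ and $w\in[C,N]^\Gamma$. By (16), at a minimizer each pair $(B_i,w_i)$ minimizes
$$w_i\Delta_i(B_i)-\psi(B_i,w_i), \tag{18}$$
with the other pairs held fixed. Below, $\mathbf N$ denotes the vector $(N,\ldots,N)$.

**Case 1.** *$\sigma=\infty$:* Here $c(\ln N/L)\sim\ln N/L$. By (14), every user has a layer of rate at least $t^2/\ln N>1/h$. Let $V_0$ contain one such layer for each user, and set
$$\psi(B_i,w_i)=\frac t{\ln N}\,|B_i|\,\ln\frac{w_i}C .$$
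We have $\Phi(\emptyset,w)=0$, whereas $\Phi(V_0,\mathbf N)\le1-t+o(1)<0$. Take a minimizer with the fewest layers. Its set $B$ is nonempty.

If $B_i=\{e\}$, then $w_i>C$, since otherwise deleting $e$ would not increase $\Phi$. The left derivative of (18) in $w_i$ is therefore nonpositive. This gives $w_i\mu_e\le t/\ln N\le r_e/t$, which is (17).

**Case 2.** *$0<\sigma<\infty$:* Choose $\delta>0$ with $c(\sigma)/t\le e^\delta<c(\sigma)$. By (4), we can then choose $s$ with $e^\delta-1-\delta<s<\sigma$. Since $(1-e^{-\theta y})/\theta\to y$ as $\theta\to0$, there is $\theta>0$ with
$$e^\delta-1\le\frac{1-e^{-\theta(s+\delta)}}\theta . \tag{19}$$
Let $\beta=(1-s/\sigma)/3>0$. None of these constants depends on $N$, and $e^{sL}\le N^{1-2\beta}$ for large $N$.

Let $V_0$ contain all the layers with rate above $1/h$. Each user loses at most $L/h=o(1)$ of its rate in this way. Set
$$\omega(B_i,w_i)=\Big(\frac{N^\beta e^{s|B_i|}}{w_i}\Big)^{\theta},\qquad\psi(B_i,w_i)=\frac{e^\delta}t\,r(B_i)-\frac{\omega(B_i,w_i)}\theta .$$
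Then $\Phi(\emptyset,w)>0$. On the other hand, (14) and $\omega(B_i,N)\le N^{-\beta\theta}$ give $\Phi(V_0,\mathbf N)\le1-t+o(1)<0$. Hence a minimizer has $B\ne\emptyset$.

Fix $i$, and let $\Delta$ and $\omega$ denote the values of $\Delta_i(B_i)$ and $\omega(B_i,w_i)$ at the minimizer. The derivative of (18) in $w_i$ is $\Delta-\omega/w_i$. If $w_i=C$, this derivative is negative, because $\omega\ge(N^\beta/C)^\theta>C$ and $\Delta\le1$. Thus $w_i>C$. The derivative is then nonpositive, that is,
$$w_i\Delta\le\omega. \tag{20}$$

Suppose that some $e\in B_i$ has $w_i\mu_e>r_e/t$. By (20), $\omega>1/(th)$, and so
$$w_i=N^\beta e^{s|B_i|}\,\omega^{-1/\theta}\le N^{1-\beta}(th)^{1/\theta}\le e^{-\delta}N$$
for large $N$. We may therefore delete this layer from $B_i$ and multiply $w_i$ by $e^\delta$. This multiplies $\omega$ by $e^{-\theta(s+\delta)}$, and it changes (18) by
$$\Big[(e^\delta-1)\,w_i\Delta-\frac{1-e^{-\theta(s+\delta)}}\theta\,\omega\Big]+e^\delta\Big[\frac{r_e}t-w_i\mu_e\Big].$$
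The first bracket is nonpositive by (19) and (20), and the second is negative. This contradicts minimality and proves (17). ∎

*Proof of Theorem 2:* We first consider joint decoding. Take uniform inputs, and let $D^{(j)}$ consist of $j$ and all the users in its ancestor groups. Then $f^{(j)}(S)=\Pr\{S_j\cap S\ne\emptyset\}$. A set of $n$ users of one group meets $S_w$ with probability at least
$$1-e^{-Cn/N}\ge\frac nN\,(1-e^{-C})\ge\frac nA .$$
Adding the contributions of the ancestor groups and of $j$ itself gives $f^{(j)}(S)\ge\rho|S|$. Thus $(\rho,\ldots,\rho)$ is jointly decodable.

Conversely, even if receiver $j$ knows all the other inputs, it sees $X_j$ through an erasure channel of capacity $\rho$. The capacity region is therefore $[0,\rho]^K$, and $R_{\rm SD}(L)\le R_{\rm JD}=\rho$.

Now suppose that the bound on $R_{\rm SD}(L)$ fails along a sequence of pairs $(K,L)$ with $K\to\infty$. Pass to a subsequence on which $\ln\ln K/L\to\sigma\in[0,\infty]$. Since $c(0)=1$ and $R_{\rm SD}(L)\le\rho$, we must have $\sigma>0$. Fix $t>1$ with $t^3<1+\zeta$. By (6) and $\ln N\sim\ln\ln K$, for large $K$ there is a scheme whose normalized rates $r_e/\rho$ satisfy (14) for every user.

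For this scheme, define
$$G(B)=I\Big(U_B;\bigoplus_{k\in E}X_k\ \Big|\ U_{V\setminus B},Q\Big).$$
This is a rank function bounded by one bit. Different users are independent given $Q$, and known inputs can be subtracted from the sum. Hence
$$I\Big(U_B;\bigoplus_{k\in S}X_k\ \Big|\ U_{V\setminus B},Q\Big)=G(B[S])$$
for every $S\subseteq E$, and consequently
$$g^{(j)}(B)=\mathbb E\,G(B[S_j]). \tag{21}$$

We select a path in the tree. Let $\Gamma_1$ be the root. Given $\Gamma_n$, apply Lemma 4 to it with the normalized rates, obtaining $w^{(n)}$ and $B^{(n)}$. If $n<h$, let $\Gamma_{n+1}$ be the child indexed by $w^{(n)}$. Put $Z_0=\emptyset$ and $Z_n=B^{(1)}\cup\cdots\cup B^{(n)}$.

Let $j\in\Gamma_n$, and let $e\in B^{(u)}$ with $u<n$. By (21), submodularity, and (15),
$$\begin{aligned}\partial_eg^{(j)}(Z_{n-1})&=\rho\big[A\,\partial_eG_{w^{(u)}}(B^{(u)})+\partial_eG(Z_{n-1})\big]\\&\le\rho\big[A\,\partial_eG_{w^{(u)}}(B^{(u)})+\partial_eG(B^{(u)})\big]<r_e .\end{aligned}$$
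Thus $Z_{n-1}$ is a stopping set for every receiver in $\Gamma_n$.

Finally, take a layer $e\in B^{(n)}$, and let $j$ be its user. Receiver $j$ must decode $e$. By Lemma 1, it does so with all of $Z_{n-1}$ undecoded. Therefore
$$\frac\rho h<r_e\le\partial_eg^{(j)}(Z_{n-1}+e)=\rho\big[G(Z_{n-1}+e)-G(Z_{n-1})\big]\le\rho\big[G(Z_n)-G(Z_{n-1})\big].$$
Summing over $n=1,\ldots,h$ gives $G(Z_h)>1$, a contradiction. ∎

The two bounds together give the main result.

**Theorem 3** *As $K\to\infty$, uniformly in $L\ge1$,*
$$\gamma(K,L)=\frac{1+o(1)}{c(\ln\ln K/L)} . \tag{22}$$
*In particular:*

1. *If $L=o(\ln\ln K)$, then $\gamma(K,L)\sim L/\ln\ln K$.*
2. *$\gamma(K,L)\to1$ if and only if $L/\ln\ln K\to\infty$.*
3. *For fixed $\gamma\in(0,1)$, the least $L$ with $\gamma(K,L)\ge\gamma$ is given by (1).*

*Proof:* The upper bound is Theorem 2. For the lower bound, take $\varepsilon=1/\ln\ln K$ in Theorem 1. Then $W\sim\ln\ln K$, and (6) gives $c(W/L)\sim c(\ln\ln K/L)$ uniformly in $L$. The three consequences follow from (4) and the properties of $c$ listed after it. ∎

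### A. Special Case: Gaussian Interference Channels

Here continuous alphabets are allowed in Definitions 1 and 2. The proof of Theorem 1 requires only that the functions $f^{(j)}$ be finite. Algorithm I preserves the distribution of each input, and hence any average power constraint. Theorem 1 therefore holds for Gaussian channels, with a guarantee that is independent of the gains and powers.

The converse holds as well if fading known at the receivers is allowed. Replace (13) by the pair consisting of $S_j$ and the real sum $\sum_{k\in S_j}X_k$ plus unit Gaussian noise. Give each user the power constraint $P_0=e^K$. With Gaussian inputs,
$$f^{(j)}(S)\ge\Pr\{S_j\cap S\ne\emptyset\}\cdot\tfrac12\log_2(1+P_0),$$
so $R_{\rm JD}\ge\frac\rho2\log_2(1+P_0)$.

For an arbitrary scheme, with Gaussian layers or not, define $G$ from the noisy sum of all the inputs. Then (21) still holds, and $G\le\frac12\log_2(1+KP_0)$. After $G$ and the rates are divided by this bound, the proof of the bound on $R_{\rm SD}(L)$ applies unchanged. The ratio of the two logarithms tends to one.

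Hence (22) is also the worst-case ratio over Gaussian interference channels with bounded memoryless fading known at the receivers. For constant gains, only the achievability bound is claimed.

### B. Special Case: Compound Multi-Access Channels

Suppose instead that there are $K$ users and an arbitrary finite number of receivers, each of which must decode all the users. The worst-case ratio is then $(1+o(1))/c(\ln K/L)$, uniformly in $L$.

For achievability, run Algorithm I with $b=\varepsilon/K$, so that $W=\ln(1+K/\varepsilon^2)$, and let each receiver continue until $B$ is empty. By (8), replacing one coordinate $v(z+d_l)$ by $p_l(z)$ multiplies $F_k$ by at least $1-b$. Hence
$$\Lambda_k\ge(1-b)^K\bar\Lambda_k\ge(1-\varepsilon)\bar\Lambda_k$$
for all phases and all receivers, and no union bound is needed. Taking $\varepsilon=1/\ln K$ gives $W\sim\ln K$.

For the converse, take a single group with $N=K$. For each integer weight vector $w$, include a receiver that observes $(S_w,\bigoplus_{k\in S_w}X_k)$, whose rank function is $G_w$. Joint decoding supports the common rate $1/A$. If $\ln K/L\to\sigma>0$ and the numbers $Ar_e$ satisfy (14), then Lemma 4 gives one of these receivers a nonempty stopping set, contradicting Lemma 1. If $\sigma=0$, the required bound holds because joint decoding achieves the capacity region of a compound multi-access channel.

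The second logarithm in (22) thus comes from the fact that an interference channel has only $K$ receivers, all of which one random choice of phases can serve.
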